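# Sharp order barriers for finite-difference estimation of the transition density of a second-order diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract:** When only the integral of a diffusion is observed, at step $\Delta$, kernel estimators of the transition density replace the diffusion by a difference quotient. We determine how much can be gained from any other finite-difference formula whose weights do not depend on $\Delta$. The diffusion is scalar and stationary, with smooth coefficients, a dissipative drift and a bounded nondegenerate diffusion coefficient $\sigma$. At a fixed lag, the best attainable $L^1$ bias has exact order $\Delta^2$ in every model with nonconstant $\sigma$, and $\Delta^4$ in every model with constant $\sigma$ and non-affine drift. Only the Ornstein–Uhlenbeck process allows higher orders. For consecutive observations and nonmonotone $\sigma$, the best order is $\Delta$. The fixed-lag barriers are caused by linearity: a model-free local reweighting, with weights arbitrarily close to one, reaches any prescribed order.

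**Keywords:** kernel estimator; transition density; second-order diffusion process; order barrier; lower bound; reweighting

**Mathematics Subject Classification:** 62G05, 62G20, 62M05

## 1. Introduction

This paper concerns the second-order diffusion

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\tag{1.1}$$

where $B$ is a standard Brownian motion and only the values $Y_{i\Delta}$ are recorded. Inference on $X$ is usually based on the quotients

$$\tilde X_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}.$$

Gloter [1] expanded these local averages in $\Delta$ and showed that their quadratic variation carries a factor $2/3$. Nicolau [2] used them to estimate $\mu$ and $\sigma$ by kernel methods, and Ji and Zhu [3] obtained uniform rates. Li, Wang and Tang [4] inserted $\tilde X_i$ into a kernel estimator of the transition density. Li and Wang [5] studied the strong consistency of that estimator, controlling the substitution by a pathwise bound of order $(\Delta\log(1/\Delta))^{1/2}$.

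The substitution creates a bias that a longer record does not remove. A natural remedy is a better differentiation formula. We call

$$Z_i=\sum_j w_j\tilde X_{i+j},\qquad \sum_j w_j=1,\tag{1.2}$$

a *linear rule* if the real sequence $w$ is finitely supported and independent of $\Delta$. These are all the fixed finite-difference formulas for $Y'$ that are exact on affine functions. The weights may be negative, and they may be tuned to the true model.

Particular short formulas have been compared before, by Brückner, Ronceray and Broedersz [6] and by Pilipovic, Samson and Ditlevsen [7], who then correct their coefficient estimators. The closest impossibility result we know is that of Grønbech-Jensen and Farago [8]. It concerns exact kinetic statistics of three-point velocities for a discrete Langevin integrator. We know of no earlier lower bound covering all rules (1.2).

Under the assumptions of Section 2, we obtain the following orders for the $L^1$ bias of the transition density.

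| Lag and model | $Z=\tilde X$ | Best linear rule |
|---|---|---|
| fixed lag, $\sigma$ nonconstant | $\Delta$ | $\Delta^2$ |
| fixed lag, $\sigma$ constant, $\mu$ not affine | $\Delta$ | $\Delta^4$ |
| fixed lag, Ornstein–Uhlenbeck | $\Delta$ | any power of $\Delta$ |
| lag $\Delta$, $\sigma$ not monotone | no convergence | $\Delta$ |

The lower bounds hold in each individual model, and the rules attaining them do not depend on the model. We also show that a nonlinear reweighting passes the fixed-lag barriers.

The result resembles the order barriers for splitting schemes with positive coefficients, due to Sheng [9], Suzuki [10] and Chin [11]. As there, the obstruction is an error coefficient of definite sign. Here no sign condition is placed on the weights.

Section 2 gives the assumptions, Section 3 the results and Section 4 the proofs. Section 5 contains explicit rules, and Section 6 concludes.

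## 2. Assumptions

Put $a=\sigma^2/2$ and $L=a\partial^2+\mu\partial$.

**Assumption 1.** *The functions $\mu$ and $\sigma$ are smooth on $\mathbb R$, each of their derivatives of order at least one is bounded, and $0<\inf\sigma\le\sup\sigma<\infty$.*

**Assumption 2.** *There are $c,C>0$ with $x\mu(x)\le C-cx^2$, and $(X_t)_{t\in\mathbb R}$ is stationary.*

**Remark 2.1.** We use the following standard consequences. The invariant density $\pi\propto a^{-1}\exp\int_0^x\mu/a$ is a Schwartz function with Gaussian tails. Writing $\pi(f)=\int f\pi$, we have

$$(\pi a)'=\pi\mu,\qquad \pi(fLF)=-\pi(af'F').\tag{2.1}$$

The process is reversible and exponentially $\rho$-mixing [12], and its transition density $p_t(y|x)$ is positive. Let $\mathcal P$ be the space of smooth functions which, with all their derivatives, grow at most polynomially. The semigroup $P_t$ maps bounded subsets of $\mathcal P$ to bounded subsets, uniformly for bounded $t$.

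Let $\tau=\ell\Delta$ with $\ell$ a positive integer, and put $\pi_\tau(x,y)=\pi(x)p_\tau(y|x)$. For $g\in L^1(\mathbb R^2)$ write $g(x)=\int g(x,y)\,dy$ and

$$\mathcal R_\tau(g)=\iint\big|g(x,y)-g(x)p_\tau(y|x)\big|\,dx\,dy .$$

For a probability density $g$, this is the $L^1$ error of its conditional density, averaged over the starting point. Clearly

$$\mathcal R_\tau(\pi_\tau)=0,\qquad |\mathcal R_\tau(g)-\mathcal R_\tau(\bar g)|\le2\|g-\bar g\|_1.\tag{2.2}$$

The *bias* of a rule is $\mathcal E_\Delta(w,\tau)=\mathcal R_\tau(g)$, where $g$ is the density of $(Z_0,Z_\ell)$.

With $K_h=K(\cdot/h)/h$, the kernel estimator is

$$\hat p(y|x)=\frac{\hat g(x,y)}{\hat g(x)},\qquad \hat g(x,y)=\frac1n\sum_{i=1}^n\Omega_iK_h(x-Z_i)K_h(y-Z_{i+\ell}).\tag{2.3}$$

For a linear rule we take $\Omega_i=1$. The estimator of [4,5] is the case $Z=\tilde X$, $\ell=1$. The next assumption is needed only for Corollary 3.1.

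**Assumption 3.** *The kernel $K$ is bounded and compactly supported, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<\kappa$. The lag $\tau$ is fixed, and $\Delta\to0$, $h\to0$, $n\Delta h^2\to\infty$ as $n\to\infty$.*

## 3. Main results

Assumptions 1 and 2 are in force throughout.

**Theorem 3.1.** *Fix $\tau>0$ and let $\Delta=\tau/\ell\to0$.*

*(i) If $\sigma$ is not constant, there is $c_0=c_0(\mu,\sigma,\tau)>0$ such that every linear rule satisfies*
$$\liminf\Delta^{-2}\mathcal E_\Delta(w,\tau)\ge c_0 .$$

*(ii) If $\sigma$ is constant and $\mu$ is not affine, there is $c_0=c_0(\mu,\sigma,\tau)>0$ such that every linear rule satisfies*
$$\liminf\Delta^{-4}\mathcal E_\Delta(w,\tau)\ge c_0 .$$

*(iii) For each $k\ge4$ there is a linear rule, depending only on $k$, whose bias is $O(\Delta^2)$ in every model, $O(\Delta^4)$ when $\sigma$ is constant, and $O(\Delta^k)$ when in addition $\mu$ is affine.*

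*(iv) The bias of $Z=\tilde X$ has exact order $\Delta$ in every model.*

The constants $c_0$ do not depend on the rule. Longer formulas therefore cannot even make the leading constant arbitrarily small.

The next theorem treats consecutive observations, as in [4,5]. In this case the target $p_\Delta$ itself changes with $\Delta$.

**Theorem 3.2.** *Let $\tau=\Delta\to0$.*

*(i) For $Z=\tilde X$, the bias converges to the $L^1$ distance between the densities of $N(0,2/3)$ and $N(0,1)$, which is about $0.196$.*

*(ii) The rule $(-\theta,1+2\theta,-\theta)$ with $\theta=(\sqrt{17}-3)/8$ has bias $O(\Delta)$.*

*(iii) Suppose that $aa''$ is not a constant multiple of $\mu a'$. Then every linear rule satisfies $\liminf\Delta^{-1}\mathcal E_\Delta(w,\Delta)>0$.*

**Remark 3.1.** Part (i) is the factor $2/3$ of [1] expressed in our loss. The hypothesis of (iii) holds whenever $\sigma$ is not monotone. Indeed, if it fails, then $a'$ solves a homogeneous linear equation of first order and cannot change sign.

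**Theorem 3.3.** *For each $k\ge1$ and $\theta\in(0,1)$ there are an integer $N$ and a Borel function $\Omega$ with values in $[1-\theta,1+\theta]$, both depending only on $k$ and $\theta$, with the following property. Put*

$$\Omega_i=\Omega\big((\tilde X_{i+j})_{|j|\le N},(\tilde X_{i+\ell+j})_{|j|\le N}\big).$$

*In every model and for every fixed $\tau=\ell\Delta$, the measure $E[\Omega_0\,;(\tilde X_0,\tilde X_\ell)\in\cdot\,]$ has a density $g$ with $\|g-\pi_\tau\|_1=O(\Delta^k)$.*

**Corollary 3.1.** *Suppose that Assumption 3 also holds. Consider (2.3) either with a linear rule, or with $Z=\tilde X$ and the weights of Theorem 3.3. Let $g$ be the corresponding density. For every $\eta>0$,*

$$\mathcal R_\tau(\hat g)=\mathcal R_\tau(g)+O(h^\kappa)+o_{a.s.}\big(n^\eta(n\Delta h^2)^{-1/2}\big).$$

*Hence each bound of order $\Delta^k$ in Theorems 3.1 and 3.3 holds almost surely for $\mathcal R_\tau(\hat g)$, provided that $h^\kappa+n^\eta(n\Delta h^2)^{-1/2}=o(\Delta^k)$ for some $\eta>0$.*

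**Remark 3.2.** The barriers apply to plug-in estimators and are not minimax bounds. Signed combinations of several estimators can also cancel bias terms, as in the Richardson extrapolation used by Maillet and Szymanski [13] for invariant densities. Theorem 3.3 needs no negative weights, so $\hat p(\cdot|x)$ remains a probability density when $K\ge0$.

## 4. Lemmas and proofs

### 4.1. Lemmas

Put $\varepsilon=\sqrt\Delta$, and let $\mathcal S$ denote the Schwartz space. An *invariant weight* is a bounded Borel function $\omega(A,A')$ of two vectors that is unchanged when an increasing affine map is applied to all coordinates of $A$, or to all coordinates of $A'$.

The first two lemmas are small-time expansions of a familiar kind; compare Watanabe [14].

**Lemma 4.1.** *(a) Start $X$ at $x$ and put $\xi_s=(X_{s\Delta}-x)/\varepsilon$. Let $v$ be either $(\int_{j-1}^j\xi_s\,ds)_{j\le N}$ or $(\xi_j)_{j\le N}$. Then $v$ has a density $\rho_\varepsilon(x;v)$ that is smooth in $(\varepsilon,x,v)$ up to $\varepsilon=0$. For bounded $\varepsilon$ and every $m$, each derivative is bounded by $C(1+|x|)^C(1+|v|)^{-m}$ for some $C$.*

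*(b) Let $A,A'$ be the vectors of averages of $X$ over the $N$ cells of length $\Delta$ in $[0,N\Delta]$ and in $[\tau,\tau+N\Delta]$, with $\tau$ fixed. Let $\omega$ be an invariant weight and $\sum w_j=1$. The density of*
$$E[\omega(A,A');(w\cdot A,w\cdot A')\in\cdot\,]$$
*is a smooth $\mathcal S$-valued function of $\varepsilon\in[0,\varepsilon_0]$, for small $\varepsilon_0$. So are the densities of $(Z_0,(Z_1-Z_0)/\varepsilon)$ and $(X_0,(X_\Delta-X_0)/\varepsilon)$.*

These densities therefore have Taylor expansions in $L^1$, and the coefficients can be read from pointwise expansions of their Fourier transforms. We use this repeatedly.

**Lemma 4.2.** *Let $V,u$ be bounded real Borel functions on $[0,N]$, let $z\in\mathbb C$ and let $\zeta\in i\mathbb R$. Put $S_s=\int_s^Nu^2$, $\Phi_s(x)=zV_sx+\zeta^2S_sa(x)$, and*

$$\mathcal A_s=\zeta u_s(2a\partial+\mu+2a\Phi_s'),\qquad \mathcal B_s=e^{-\Phi_s}Le^{\Phi_s},\qquad \mathcal C_s=\varepsilon\mathcal A_s+\varepsilon^2\mathcal B_s .$$

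*For every $m$, uniformly for $\phi$ in a bounded subset of $\mathcal P$,*

$$E_x\Big[e^{\int_0^N(zV_s+\zeta u_s/\varepsilon)\,dX_{s\Delta}}\phi(X_{N\Delta})\Big]=e^{\zeta^2S_0a(x)}\sum_{k<m}\int_{s_1<\dots<s_k}\mathcal C_{s_1}\cdots\mathcal C_{s_k}\phi(x)\,ds+O(\varepsilon^me^{C|x|}).$$

Identify a rule with the step function $w(s)=w_j$ on $(j-1,j]$. By stationarity we may translate this function, and we do so to make $\int sw(s)\,ds=0$. Then $Z_0=\int w(s)X_{s\Delta}\,ds$. Choose $N$ so that $w$ is supported in $[-N,N]$, and define

$$W_s=\int_{-\infty}^sw,\qquad V=1-W,\qquad \gamma(s)=\int_{-\infty}^sW-\max(s,0),$$
$$M_k=\iint|s-t|^kw(s)w(t)\,ds\,dt .$$

The function $\gamma$ is supported in $[-N,N]$ and $w=\delta_0+\gamma''$. Integration by parts gives

$$\tfrac12M_1=\int VW=2\gamma(0)-\int\gamma'^2,\tag{4.1}$$

$$M_k=k(k-1)\Big[2\int|s|^{k-2}\gamma-\iint|s-t|^{k-2}\gamma'(s)\gamma'(t)\Big]\qquad(k\ge2).\tag{4.2}$$

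In particular $M_2=4\int\gamma$ and $M_3=12\int(|s|\gamma+\gamma^2)$.

**Lemma 4.3.** *For every $k$ there is a symmetric linear rule with $M_1=\dots=M_k=0$.*

**Lemma 4.4.** *There is an absolute constant $c_*>0$ such that every linear rule satisfies*
$$J:=\iint_{s<t}W_s^2V_t^2\,ds\,dt\ge c_*,$$
*and every linear rule with $M_1=0$ satisfies*
$$Q:=\int\gamma^2\big(2|s|+\tfrac43\gamma\big)\,ds\ge c_* .$$

### 4.2. Proofs

**The proof of Lemma 4.1.** (a) After rescaling the Brownian motion,

$$d\xi_s=\varepsilon\mu(x+\varepsilon\xi_s)\,ds+\sigma(x+\varepsilon\xi_s)\,dB_s,\qquad\xi_0=0,$$

which also makes sense at $\varepsilon=0$. Differentiate this equation and apply Gronwall's lemma. This shows that $v$ and all its derivatives in $(\varepsilon,x)$ have Malliavin–Sobolev norms bounded by polynomials in $|x|$.

For $s\le t$, the Malliavin derivative is $D_s\xi_t=\sigma(x+\varepsilon\xi_s)\Theta_t/\Theta_s$, where $\Theta$ is a stochastic exponential with bounded coefficients. Hence $\sup\Theta/\inf\Theta$ has all moments, uniformly in $x$ and in bounded $\varepsilon$. For $c\in\mathbb R^N$,

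$$D_s(c\cdot v)=\sigma(x+\varepsilon\xi_s)\Theta_s^{-1}F(s),$$

with $F(s)=\int_s^Nc_{\lceil t\rceil}\Theta_t\,dt$ for averages and $F(s)=\sum_{j>s}c_j\Theta_j$ for point values. In the first case $F$ is monotone on the $j$th cell, with absolute slope at least $|c_j|\inf\Theta$. In the second it is a step function with jumps of size $|c_j|\Theta_j$. In both cases $\int_0^NF^2\ge|c|^2(\inf\Theta)^2/12$. The inverse Malliavin matrix of $v$ thus has uniformly bounded moments of all orders.

Malliavin integration by parts [15, Section 2.1] now gives $|E[Ge^{i\vartheta\cdot v}]|\le C_m(1+|\vartheta|)^{-m}$ for smooth functionals $G$, with $C_m$ polynomial in finitely many Sobolev norms of $G$ and $v$. Every derivative of $Ee^{i\vartheta\cdot v}$ in $(\varepsilon,x,\vartheta)$ is a finite sum of such expectations multiplied by monomials in $\vartheta$. Fourier inversion proves (a).

(b) By (a) for one point value, $t\mapsto\pi_t$ is smooth from $(0,\infty)$ to $\mathcal S$. Condition on $(X_{N\Delta},X_\tau)=(x,y)$. The first window read backwards and the second read forwards are independent diffusions started at $x$ and $y$. The two endpoints and the two normalized vectors therefore have joint density

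$$\pi_{\tau-N\varepsilon^2}(x,y)\,\rho_\varepsilon(x;v)\,\rho_\varepsilon(y;v'),$$

which is a smooth $\mathcal S$-valued function of $\varepsilon$. The required density is obtained by shifting $x$ and $y$ by $\varepsilon$ times linear forms in $v$ and $v'$, and then integrating in $(v,v')$ against $\omega$. By invariance, $\omega$ is a function of $(v,v')$ alone. Both operations preserve smoothness in $\mathcal S$. The last two densities are obtained in the same way from $\pi(x)\rho_\varepsilon(x;v)$. ∎

**The proof of Lemma 4.2.** Let

$$\Pi_t=\exp\Big(\int_0^t(zV_s+\zeta u_s/\varepsilon)\,dX_{s\Delta}+\zeta^2S_ta(X_{t\Delta})\Big).$$

Since $\zeta$ is imaginary and $\sigma$ is bounded, each moment of $\sup_t|\Pi_t|$ is $O(e^{C|x|})$. In Itô's formula, the term $\zeta^2u_s^2a$ cancels against the derivative of $\zeta^2S_sa$ in $s$. This leaves

$$E_x[\Pi_t\phi(X_{t\Delta})]=e^{\zeta^2S_0a(x)}\phi(x)+\int_0^tE_x[\Pi_s\,\mathcal C_s\phi(X_{s\Delta})]\,ds .$$

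The operators $\mathcal A_s$ and $\mathcal B_s$ preserve bounded subsets of $\mathcal P$, uniformly in $s$. Iterating $m$ times proves the lemma. ∎

**The proof of Lemma 4.3.** Formulas (4.1) and (4.2) define a smooth map $M=(M_1,\dots,M_k)$ on the space $\mathcal H$ of even functions $\gamma\in H_0^1(-1,1)$. We have $M(0)=0$. The derivative $DM(0)$ is onto, because the functionals $\gamma(0)$ and $\int|s|^{j-2}\gamma$, $2\le j\le k$, are linearly independent.

Let $\mathcal H_m$ consist of those $\gamma\in\mathcal H$ for which $W=\gamma'+1_{s>0}$ is continuous on $\mathbb R$ and affine between consecutive points of $2^{-m}\mathbb Z$. These are increasing affine subspaces with dense union. So, for some $m_0$, there are $\eta_1,\dots,\eta_k\in\mathcal H_{m_0}-\mathcal H_{m_0}$ whose images under $DM(0)$ form a basis.

By the implicit function theorem, for each $\gamma$ close to $0$ there is $t\in\mathbb R^k$ with $M(\gamma+\sum t_i\eta_i)=0$. Choose such a $\gamma$ in some $\mathcal H_m$ with $m\ge m_0$. The resulting zero of $M$ lies in $\mathcal H_m$, so its $w=W'$ is an even step function of integral one. Dilating time by $2^m$ gives a linear rule and multiplies each $M_j$ by $2^{mj}$. ∎

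**The proof of Lemma 4.4.** The function $W$ is continuous and passes from $0$ to $1$. Hence there is a cell of length one, and a point $s_0$ in it, such that $W_s=\frac12+b(s-s_0)$ on the cell.

Restrict the integral $J$ to this cell. The result is a positive continuous function of $b$ and of the position of $s_0$ in the cell. It tends to infinity as $|b|\to\infty$, uniformly in $s_0$. It is therefore bounded below by a positive absolute constant.

Now let $M_1=0$. Then $\int\gamma'^2=2\gamma(0)$ by (4.1), and the Cauchy–Schwarz inequality gives

$$\gamma(s)\ge\gamma(0)-\sqrt{2\gamma(0)|s|}\ge-|s|/2 .$$

Consequently $Q\ge\frac43\int|s|\gamma^2$. The cell above contains an interval of length $1/4$ on which $|s|\ge1/4$. On that interval $\gamma$ agrees with a quadratic polynomial $q$ satisfying $|q'(s_0)|=1/2$, and $s_0$ is within distance one of the interval. Equivalence of norms on quadratic polynomials bounds the integral of $q^2$ over the interval from below. ∎

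**The proof of Theorem 3.1.**

*Step 1: reduction to the marginal density.* For $r\in L^1(\mathbb R)$ with $\int r=0$, put

$$|r|_\tau=\Big\|r-\int r(x)p_\tau(\cdot|x)\,dx\Big\|_1 .$$

Since $p_\tau>0$, the transition kernel strictly decreases the $L^1$ norm of every such $r\ne0$. So $|\cdot|_\tau$ is a norm.

Suppose that the density of $Z_0$ equals $\pi+\Delta^kr+o(\Delta^k)$ in $L^1$. Move the $x$-integral inside the absolute value in $\mathcal R_\tau(g)$. As $Z_0$ and $Z_\ell$ have the same law, we obtain

$$\liminf\Delta^{-k}\mathcal E_\Delta(w,\tau)\ge|r|_\tau .\tag{4.3}$$

*Step 2: proof of (i).* Write $\langle F\rangle=\pi(e^{zx}F)$. Then $z^j\langle F\rangle$ is the transform of $(-1)^j(\pi F)^{(j)}$. Since $Z_0=X_{-N\Delta}+\int_{-N}^NV_s\,dX_{s\Delta}$, Lemma 4.2 applies on $[-N,N]$ with $u=0$. By (2.1),

$$\mathcal B_t1=zV_t\mu+z^2V_t^2a,\qquad \langle\mathcal B_sF\rangle=-zW_s\langle aF'\rangle-z^2V_sW_s\langle aF\rangle .$$

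The coefficient of $\Delta$ in $Ee^{zZ_0}$ is thus $-\frac12M_1z^2\langle a\rangle$. If $M_1\ne0$, then (4.3) holds with $k=1$ and $r=-\frac12M_1(\pi a)''\ne0$. The limits in (i) and (ii) are then infinite. This also proves the lower bound in (iv), where $M_1=1/3$.

Assume from now on that $M_1=0$. Using $\langle a\mu\rangle=-\langle aa'\rangle-z\langle a^2\rangle$, we find

$$\langle\mathcal B_s\mathcal B_t1\rangle=-z^2W_sV_t\langle a\mu'\rangle-z^3\big(W_s^2V_t^2-V_sW_sV_tW_t\big)\langle aa'\rangle+z^4V_sW_sV_tW_t\langle a^2\rangle .$$

The integral of $V_sW_sV_tW_t$ over $s<t$ is $M_1^2/8=0$. Hence (4.3) holds with $k=2$ and

$$r=-I\,(\pi a\mu')''+J\,(\pi aa')''',\qquad I=\iint_{s<t}W_sV_t .$$

The two functions on the right are linearly independent when $\sigma$ is not constant. Indeed, $(\pi aa')'''$ is then nonzero and has zero second moment, while

$$\int x^2(\pi a\mu')''=2\pi(a\mu')=-2\pi(\mu^2)\neq0 .$$

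Equivalence of norms on their span gives $|r|_\tau\ge cJ$, with $c>0$ independent of $w$. Lemma 4.4 proves (i).

*Step 3: an identity for constant $\sigma$.* Rescale space so that $a=1$. Put

$$\psi=\sqrt\pi,\qquad U=\psi''/\psi=\mu'/2+\mu^2/4 .$$

Let $E_x$ now refer to the process started at $x$ at time $-N\Delta$. By Girsanov's theorem, its law on $[-N\Delta,N\Delta]$ has density $\psi(X_{N\Delta})\psi(x)^{-1}\exp(-\int U(X_t)\,dt)$ with respect to Brownian motion of variance $2$.

We have $Z_0=X_0-\int\gamma'(s)\,dX_{s\Delta}$. For real $z$, apply the Cameron–Martin formula to the shift $-2z\Delta\gamma(s)$, which fixes both endpoints. The constant factor it produces is $\exp\big(z^2\Delta(\int\gamma'^2-2\gamma(0))\big)$, which equals $1$ by (4.1). Therefore

$$E_x[e^{zZ_0}\phi(X_{N\Delta})]=E_x[e^{zX_0+\Lambda}\phi(X_{N\Delta})],\tag{4.4}$$

where $\Lambda=-\Delta\int\big[U(X_{s\Delta}-2z\Delta\gamma(s))-U(X_{s\Delta})\big]\,ds$. Taylor's formula gives

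$$\Lambda=\int\Big[2z\Delta^2\gamma\,U'-2z^2\Delta^3\gamma^2U''+\tfrac43z^3\Delta^4\gamma^3U'''\Big]\,ds+O(\Delta^5),\tag{4.5}$$

with the derivatives of $U$ evaluated at $X_{s\Delta}$. These derivatives grow at most linearly, and the supremum of $|X|$ over the window has all exponential moments. We may thus expand under $E_x$ and under the stationary law.

*Step 4: proof of (ii).* By reversibility, $E[e^{zX_0}F(X_{s\Delta})]=\langle P_{|s|\Delta}F\rangle$. Expand the semigroup and use $\langle LF\rangle=-z\langle F'\rangle$. With $\beta=\int s^2\gamma$, formulas (4.4) and (4.5) give

$$\begin{aligned}Ee^{zZ_0}-\langle1\rangle={}&\tfrac12\Delta^2M_2\,z\langle U'\rangle-\tfrac16\Delta^3M_3\,z^2\langle U''\rangle\\&+\Delta^4\Big[\beta z\langle L^2U'\rangle+Qz^3\langle U'''\rangle+\tfrac18M_2^2z^2\langle U'^2\rangle\Big]+o(\Delta^4).\end{aligned}$$

By Lemma 4.2, an expansion holds for all complex $z$, with entire coefficients. The formula therefore extends to imaginary $z$.

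The function $U$ grows quadratically, so $U'$ and $U''$ are not identically zero. If $M_2\ne0$ or $M_3\ne0$, the limit in (ii) is infinite by (4.3). Otherwise (4.3) holds with $k=4$ and

$$r=-\beta\,(\pi L^2U')'-Q\,(\pi U''')''' .$$

We have $U'''\not\equiv0$. If $U$ were quadratic, the positive $L^2$ solution $\psi$ of $\psi''=U\psi$ would be the Gaussian ground state of a harmonic oscillator, and $\mu=2\psi'/\psi$ would be affine. So $(\pi U''')'''$ is nonzero, and it has zero second moment. On the other hand $L^2x=2U'$, so

$$\int x^2(\pi L^2U')'=-2\pi(xL^2U')=-4\pi(U'^2)\ne0 .$$

The two functions are again independent, and $|r|_\tau\ge c|Q|$ with $c>0$ independent of $w$. Lemma 4.4 proves (ii).

*Step 5: upper bounds.* Suppose that for imaginary $z$, uniformly for $\phi$ in bounded subsets of $\mathcal P$,

$$E_x\big[(e^{zZ_0}-e^{zX_0})\phi(X_{N\Delta})\big]=O(\Delta^ke^{C|x|}).\tag{4.6}$$

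In $Ee^{zZ_0+z'Z_\ell}$, first replace $Z_\ell$ by $X_\tau$, using the Markov property and (4.6) with $\phi=1$. Then replace $Z_0$ by $X_0$, using $\phi=P_{\tau-N\Delta}e^{z'\cdot}$. Each replacement costs $O(\Delta^k)$. Lemma 4.1 and (2.2) then give $\mathcal E_\Delta(w,\tau)=O(\Delta^k)$.

To check (4.6), compare the expansions of Lemma 4.2 for $V$ and for $1_{s<0}$. The terms of order zero agree, which completes (iv). The terms of order $\Delta$ depend only on $\int_{-N}^NV$ and $\int_{-N}^NV^2$. Both integrals equal $N$ when $M_1=0$. So (4.6) holds with $k=2$ for every rule with $M_1=0$.

Next let $a=1$, and let $w$ be symmetric with $M_1=0$. For fixed $x$ and real $z$, put $H(s)=E_x[e^{zX_0}U'(X_{s\Delta})\phi(X_{N\Delta})]$. For $s>0$, Dynkin's formula gives

$$H(s)-H(0)=s\Delta\,e^{zx}\big(\phi LU'+2U''\phi'\big)+O(\Delta^2),$$
$$H(-s)-H(0)=-s\Delta\,e^{zx}\big(\phi LU'+2U''(\phi'+z\phi)\big)+O(\Delta^2).$$

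Since $\gamma$ is even, (4.4) and (4.5) show that the left side of (4.6) equals

$$\tfrac12\Delta^2M_2\,zH(0)-\tfrac16\Delta^3M_3\,z^2e^{zx}U''\phi+O(\Delta^4).$$

If $M_2=M_3=0$, the two expansions in Lemma 4.2 therefore agree through order $\Delta^3$ for real $z$. Their coefficients are polynomials in $z$, so they agree for all $z$. Thus (4.6) holds with $k=4$.

Finally, let $X$ be an Ornstein–Uhlenbeck process with rate $\lambda$. The pair $(Z_0,Z_\ell)$ is Gaussian with the correct mean. For small $\Delta$, its variance and covariance are those of $(X_0,X_\tau)$ multiplied by

$$\iint e^{-\lambda\Delta|s-t|}w(s)w(t)\quad\text{and}\quad\iint\cosh(\lambda\Delta(s-t))\,w(s)w(t),$$

respectively. Both factors are $1+O(\Delta^k)$ if $M_1=\dots=M_{k-1}=0$. The rule of Lemma 4.3 thus has all three properties in (iii). ∎

**The proof of Theorem 3.2.** Here we translate $w$ so that it is supported in $[0,N-1]$. Put

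$$u_s=V_{s-1}-V_s,\qquad G_s=\int_0^su,\qquad S_s=\int_s^Nu^2 .$$

Then $Z_1-Z_0=\int_0^Nu_s\,dX_{s\Delta}$. The function $u$ is continuous and piecewise affine, with nodal values $w_j$ and integral one. The exact pair $(X_0,X_\Delta)$ corresponds to $V=0$ and $u=1_{[0,1]}$.

*Step 1: reduction.* Let $g_\varepsilon$ be the density of $(Z_0,(Z_1-Z_0)/\varepsilon)$, and let $g^*_\varepsilon=\pi(x)\rho_\varepsilon(x;y)$ be its exact counterpart. Suppose that $g_\varepsilon-g_\varepsilon^*=\varepsilon^kr+o(\varepsilon^k)$ in $\mathcal S$. A change of variables and dominated convergence give

$$\varepsilon^{-k}\mathcal E_\Delta(w,\Delta)\to\iint|r(x,y)-r(x)\rho_0(x;y)|\,dx\,dy,\tag{4.7}$$

where $\rho_0(x;\cdot)$ is the $N(0,2a(x))$ density. If this limit is zero, then

$$\tilde r(x,\zeta)=e^{-\zeta^2a(x)}\int e^{\zeta y}r(x,y)\,dy$$

does not depend on $\zeta\in i\mathbb R$.

*Step 2: orders $1$ and $\varepsilon$.* At $\varepsilon=0$, the second coordinate is conditionally $N(0,2S_0a(x))$. By (4.7), the bias tends to the $L^1$ distance between $N(0,S_0)$ and $N(0,1)$. Here

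$$S_0=\tfrac23\sum w_j^2+\tfrac13\sum w_jw_{j+1}.$$

This proves (i), and we may now assume $S_0=1$.

Since $\int_0^N[(V+u)^2-V^2]=1$, we have $\int uV=0$. Hence

$$\int_0^N\mathcal A_s\,ds=\zeta\Big(2a\partial+\mu+2\zeta^2aa'\int uS\Big).$$

For the exact pair, $\int uS=1/2$. The term of order $\varepsilon$ thus has $\tilde r=(2\int uS-1)\zeta^3\pi aa'$.

A symmetric rule with $S_0=1$ has $\int uS=1/2$, and so has bias $O(\Delta)$. For the rule in (ii), $S_0=\frac23(1+3\theta+4\theta^2)=1$. This proves (ii).

Under the hypothesis of (iii), $a'\not\equiv0$. If $\int uS\ne1/2$, the bias has order $\varepsilon$ and we are done. Assume therefore that $\int uS=1/2$.

*Step 3: order $\varepsilon^2$.* Now write $\langle F\rangle=\pi(e^{zx+\zeta^2a}F)$. We have

$$\iint_{s<t}\mathcal A_s\mathcal A_t=\tfrac12\Big(\int\mathcal A_s\,ds\Big)^2+\tfrac12\iint_{s<t}[\mathcal A_s,\mathcal A_t].$$

The square is the same for the rule and for the exact pair. Direct computation and (2.1) give

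$$\tfrac12[\mathcal A_s,\mathcal A_t]=2\zeta^2u_su_t\big(z(V_t-V_s)aa'+\zeta^2(S_t-S_s)a(aa')'\big),$$
$$\langle\mathcal B_s1\rangle=-\big\langle a\,(zW_s+\zeta^2(1-S_s)a')(zV_s+\zeta^2S_sa')\big\rangle .$$

The difference between the two coefficients of $\varepsilon^2$ therefore has the form

$$c_1z^2\langle a\rangle+c_2z\zeta^2\langle aa'\rangle+\zeta^4\langle c_3aa'^2+c_4a^2a''\rangle,$$

where the $c_j$ depend only on $w$, and

$$c_3=4\int uGS-\int S(1-S)-\tfrac12 .$$

*Step 4: $c_3$ is negative.* Let $\mathcal K$ be the self-adjoint operator on $L^2[0,N]$ with kernel $u_{\max(s,t)}$. Then $\mathcal Ku=uG+S$, and integration by parts gives

$$\|\mathcal K\|_{HS}^2=2\int S,\qquad\|\mathcal Ku\|^2=4\int uGS+\int S^2,\qquad(u,\mathcal Ku)=2\int uS=1 .$$

Let $P$ be the orthogonal projection onto $u^\perp$. Since $\|u\|=1$,

$$\|P\mathcal KP\|_{HS}^2=\|\mathcal K\|_{HS}^2-2\|\mathcal Ku\|^2+(u,\mathcal Ku)^2=-2c_3 .$$

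If $c_3=0$, then $\mathcal K$ has rank at most two. But $(\mathcal K\phi)'(s)=u'_s\int_0^s\phi$, so $\mathcal K$ is injective on functions supported in a cell where $u'\ne0$. Hence $c_3<0$.

*Step 5: conclusion.* For the term of order $\varepsilon^2$, the function $\tilde r$ is a polynomial in $\zeta^2$. Its coefficients of $\zeta^2$ and $\zeta^4$ are

$$\pi\big[(2c_1-c_2)\mu a'+(c_1-c_2)aa''\big],\qquad \pi a\big[(c_1-c_2+c_3)a'^2+c_4aa''\big].$$

Suppose that both vanish. The hypothesis of (iii) forces $c_1=c_2$, and then $c_3a'^2+c_4aa''=0$. If $c_4=0$, this gives $a'\equiv0$. If $c_4\neq0$, then $a'a^{c_3/c_4}$ is constant. As $a$ lies between two positive constants on all of $\mathbb R$, this again gives $a'\equiv0$. Both cases contradict the hypothesis, so the limit in (4.7) with $k=2$ is positive. ∎

**The proof of Theorem 3.3.** We reduce the required accuracy to finitely many linear equations that do not involve the model, and solve them by perturbing exact point observations. Put $m=2k$.

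*Step 1: finitely many coefficients.* A *design* is a linearly independent family $\nu=(\nu_1,\dots,\nu_r)$ of probability measures on $(0,1)$. For a window length $\delta<\tau$, put

$$A_j=\int X_{s\delta}\,\nu_j(ds),\qquad A_j'=\int X_{\tau+s\delta}\,\nu_j(ds).$$

Given $(X_\delta,X_\tau)=(x,y)$, the vectors

$$v=\frac{A-x}{\sqrt\delta\,\sigma(x)},\qquad v'=\frac{A'-y}{\sqrt\delta\,\sigma(y)}$$

are independent. To expand $Ee^{i\vartheta\cdot v'}$, apply Lemma 4.2 with $\delta$ in place of $\Delta$, $N=1$, $z=0$, $\zeta=i/\sigma(y)$ and $u_s=\sum_j\vartheta_j\nu_j((s,1))$.

Each coefficient in powers of $\sqrt\delta$ is a finite sum of terms $b(y)\,\mathcal I(u)\,e^{-\int u^2/2}$. Here $b$ is a monomial in $1/\sigma$, $\sigma$, $\mu$ and their derivatives, and $\mathcal I(u)$ is an iterated integral of a monomial in $iu$ and $S$. The list of these terms does not depend on $\nu$ or $r$. The same holds for $v$, with the design reflected.

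Invert the Fourier transforms and multiply. Up to order $\delta^k$, the formal expansion of the conditional density of $(v,v')$ is a finite sum

$$\sum_\alpha\delta^{n_\alpha/2}\,b_\alpha(x,y)\,h_\alpha^\nu(v,v').\tag{4.8}$$

The index set, the exponents $n_\alpha$ and the functions $b_\alpha$ do not depend on $\nu$. Each $h_\alpha^\nu$ is a nondegenerate Gaussian density times a polynomial, and does not depend on the model. Its Fourier transform depends on $\nu$ only through the functions $u$, which gives two properties.

* **(P1)** For fixed $r$, the map $\nu\mapsto h_\alpha^\nu\in\mathcal S$ is continuous under weak convergence of designs.
* **(P2)** If $\Gamma$ is a stochastic matrix and $\Gamma\nu$ is a design, then $h_\alpha^{\Gamma\nu}$ is the image of $h_\alpha^\nu$ under $(v,v')\mapsto(\Gamma v,\Gamma v')$.

For a probability vector $\lambda$ and an invariant weight $\omega$, define

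$$T(\nu,\lambda,\omega)=\Big(\iint\omega\,(\lambda\cdot v)^p(\lambda\cdot v')^q\,h_\alpha^\nu\,dv\,dv'\Big)_{p+q<m,\ \alpha}.$$

All these vectors lie in one finite-dimensional space.

Suppose that $\nu$ consists of point masses on a dyadic grid, or of uniform laws on cells of such a grid. By Lemma 4.1(a), (4.8) is then a true expansion. Let $f(x,y)=e^{zx+z'y}$ with $z,z'$ imaginary, and let $e_j$ be the $j$th unit vector. Taylor's formula gives

$$E[\omega(A,A')f(A_j,A_j')]=F_\delta\cdot T(\nu,e_j,\omega)+O(\delta^k).\tag{4.9}$$

The vector $F_\delta$ does not depend on $\nu$, $j$ or $\omega$. Its entries are

$$\frac{z^pz'^q}{p!\,q!}\,\delta^{(p+q+n_\alpha)/2}\iint f\,\sigma(x)^p\sigma(y)^q\,b_\alpha\,\pi_{\tau-\delta}\,dx\,dy .$$

*Step 2: point designs span all the vectors.* Let $\nu^{(n)}$ consist of the point masses at $j2^{-n}$, $0<j<2^n$. Let $\mathcal V_n$ be the span of all vectors $T(\nu^{(n)},e_j,\omega)$. By (P2) these spaces increase with $n$. Fix $n$ for which $\mathcal V_n=\mathcal V$ is maximal.

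We claim that $T(\nu,e_j,\omega)\in\mathcal V$ for every design $\nu$. By (P1), it suffices to treat designs supported on a dyadic grid. By (P2), it then suffices to treat $T(\nu^{(n')},\lambda,\omega)$ for large $n'$ and arbitrary $\lambda$ and $\omega$.

Let $d=m(m+1)/2$. For almost every $(v,v')$, polynomials in two variables of degree less than $m$ interpolate uniquely at the points $(v_j,v_j')$, $j\le d$. So there are unique numbers $l_j(v,v')$ such that

$$R(\lambda\cdot v,\lambda\cdot v')=\sum_{j\le d}l_j(v,v')\,R(v_j,v_j')$$

for all such polynomials $R$. By uniqueness, the $l_j$ are invariant under affine maps of either argument. Set them to zero on the exceptional null set, which is also invariant. With $\omega_b=\omega\,1\{\max_j|l_j|\le b\}$,

$$T(\nu^{(n')},\lambda,\omega_b)=\sum_{j\le d}T(\nu^{(n')},e_j,\omega_bl_j)\in\mathcal V .$$

Letting $b\to\infty$ proves the claim.

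*Step 3: construction of the weight.* Put $r=2^n-1$, and choose a basis of $\mathcal V$ of the form $T(\nu^{(n)},e_{j_i},\omega_i)$. For $N$ a large power of two, let $\nu^N$ consist of the uniform laws on $(j2^{-n}-1/N,\,j2^{-n}]$, $1\le j\le r$. Then $\nu^N\to\nu^{(n)}$ as $N\to\infty$.

By Step 2 and (P1), the vectors $T(\nu^N,e_{j_i},\omega_i)$ lie in $\mathcal V$ and converge to the chosen basis. For large $N$ there are therefore numbers $t_i$, tending to zero as $N\to\infty$, such that

$$\frac1r\sum_jT(\nu^N,e_j,1)+\sum_it_i\,T(\nu^N,e_{j_i},\omega_i)=\frac1r\sum_jT(\nu^{(n)},e_j,1).\tag{4.10}$$

Fix $N$ with $\sum|t_i|\|\omega_i\|_\infty\le\theta$. None of these choices involves the model, $\tau$ or $\Delta$.

Take $\delta=N\Delta$, multiply (4.10) by $F_\delta$, and apply (4.9). By stationarity, the right side gives $Ef(X_0,X_\tau)+O(\Delta^k)$. On the left side, all coordinates of $A$ and $A'$ are observed averages. Shift each term in time so that the argument of $f$ becomes $(\tilde X_0,\tilde X_\ell)$. Let $\Omega$ be $1+\sum t_i\omega_i$, with the arguments of each $\omega_i$ shifted accordingly. Then

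$$E[\Omega_0f(\tilde X_0,\tilde X_\ell)]=Ef(X_0,X_\tau)+O(\Delta^k).$$

Since $\Omega$ is an invariant weight, Lemma 4.1(b) gives $\|g-\pi_\tau\|_1=O(\Delta^k)$. ∎

**The proof of Corollary 3.1.** By Lemma 4.1, $g$ stays bounded in $\mathcal S$. Hence $\|E\hat g-g\|_1=O(h^\kappa)$. Moreover, for $q\ge2$, each summand in (2.3) has $L^q(P)$ norm at most $C_qh^{-2+2/q}(1+|x|+|y|)^{-3}$.

Group the summands into $m\asymp n\Delta$ blocks of $\ell$ consecutive terms, the last possibly shorter. Let $\beta_j$ be the centered block sums divided by $\ell$. They obey the same norm bound, and their $\rho$-mixing coefficients decay geometrically, uniformly in $n$. For such sequences, Shao's inequality [16, Theorem 1.1] states that

$$\Big\|\sum_{j\le m}\beta_j\Big\|_q\le C_q\big(m^{1/2}\max_j\|\beta_j\|_2+m^{1/q}\max_j\|\beta_j\|_q\big).$$

Since $mh^2\to\infty$, Minkowski's integral inequality gives $E\|\hat g-E\hat g\|_1^q\le C_q(n\Delta h^2)^{-q/2}$. Take $q>1/\eta$. Markov's inequality, the Borel–Cantelli lemma and (2.2) finish the proof. ∎

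## 5. Examples

With $R_j=\sum_iw_iw_{i+j}$, the first three order conditions involve

$$M_1=\frac{R_0}3+2\sum_{j\ge1}jR_j,\qquad M_2=\frac16+2\sum_{j\ge1}j^2R_j,\qquad M_3=\frac{R_0}{10}+\sum_{j\ge1}(2j^3+j)R_j .$$

The two-term rule

$$Z_i=\tilde X_i+\frac{\sqrt2-1}{2}\,(\tilde X_i-\tilde X_{i-1})$$

has $M_1=0$. By Step 5 of the proof of Theorem 3.1, its fixed-lag bias is $O(\Delta^2)$. In the model $\mu(x)=-x$, $\sigma^2(x)=2+\cos x$, no linear rule of any length has a better order. In the same model, the three-term rule of Theorem 3.2 has the best order for consecutive observations.

For $\mu(x)=-x+2\tanh x$ and $\sigma=1$, the best fixed-lag order is $\Delta^4$. Any symmetric rule with $M_1=M_2=M_3=0$ attains it. Solving these equations numerically with seven terms gives

$$(w_0,w_{\pm1},w_{\pm2},w_{\pm3})\approx(1.3946,\,-0.2864,\,0.1114,\,-0.0223).$$

These numerical values are only an illustration and are not used in the proofs.

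## 6. Conclusions

Under Assumptions 1 and 2, the best fixed-lag order of a finite-difference rule is two when the diffusion coefficient is nonconstant. It is four when that coefficient is constant and the drift is not affine, and it is unbounded for the Ornstein–Uhlenbeck process. For consecutive observations and nonmonotone $\sigma$, the best order is one. At a fixed lag, positive nonlinear weights reach every order.

The lower bounds do not cover rules whose weights or length change with $\Delta$. The proof of Theorem 3.3 gives no bound on the window length, and the shortest window that allows a given order remains to be found.

## References

1. A. Gloter, Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient, *ESAIM Probab. Stat.*, **4** (2000), 205–227.
2. J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, *Economet. Theor.*, **23** (2007), 880–898.
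3. S. Ji, L. Zhu, Uniform convergence rate of the nonparametric estimator for integrated diffusion processes, arXiv:2410.05822.
4. Y. Li, Y. Y. Wang, M. T. Tang, Non parametric estimation of transition density for second-order diffusion processes, *Commun. Stat.-Theor. M.*, 2023. doi:10.1080/03610926.2023.2234521
5. Y. Li, Y. Y. Wang, Strong consistency of the nonparametric kernel estimator of the transition density for the second-order diffusion process, *AIMS Math.*, **9** (2024), 19015–19030.
6. D. B. Brückner, P. Ronceray, C. P. Broedersz, Inferring the dynamics of underdamped stochastic systems, *Phys. Rev. Lett.*, **125** (2020), 058103.
7. P. Pilipovic, A. Samson, S. Ditlevsen, Strang splitting for parametric inference in second-order stochastic differential equations, arXiv:2405.03606.
8. N. Grønbech-Jensen, O. Farago, Defining velocities for accurate kinetic statistics in the GJF thermostat, arXiv:1908.09225.
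9. Q. Sheng, Solving linear partial differential equations by exponential splitting, *IMA J. Numer. Anal.*, **9** (1989), 199–212.
10. M. Suzuki, General theory of fractal path integrals with applications to many-body theories and statistical physics, *J. Math. Phys.*, **32** (1991), 400–407.
11. S. A. Chin, Structure of positive decompositions of exponential operators, *Phys. Rev. E*, **71** (2005), 016703.
12. V. Genon-Catalot, T. Jeantheau, C. Larédo, Stochastic volatility models as hidden Markov models and statistical applications, *Bernoulli*, **6** (2000), 1051–1079.
13. R. Maillet, G. Szymanski, Estimation of the invariant measure of a multidimensional diffusion from noisy observations, arXiv:2404.12181.
14. S. Watanabe, Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels, *Ann. Probab.*, **15** (1987), 1–39.
15. D. Nualart, *The Malliavin calculus and related topics*, 2nd ed., Springer, 2006.
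16. Q. M. Shao, Maximal inequalities for partial sums of ρ-mixing sequences, *Ann. Probab.*, **23** (1995), 948–965.
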